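# The posterior number of clusters in Pitman–Yor mixture models with an arbitrary prior on the precision and discount parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitman–Yor process (PY) mixtures are often used to count clusters, with a prior on the concentration parameter $\alpha$, on the discount parameter $\sigma$, or on both. For location kernels with bounded support, Lawless et al. (2023) showed that the posterior probability of the correct count does not tend to one when there is a single true component, $\alpha$ is random and $\sigma$ is fixed. For these kernels, we determine the asymptotic posterior law of the number of clusters for any number $t$ of true components, overlapping or not, and any joint prior on $(\alpha,\sigma)$. In the setting of Lawless et al. the limit is an explicit geometric law, which becomes negative binomial for general $t$. We also characterize consistency. It holds if and only if the true components have disjoint supports and the prior charges arbitrarily small values of $\alpha+t\sigma$.

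## 1. Introduction

A mixture model groups observations according to the component that generated them. With a Dirichlet process (DP) or Pitman–Yor process (PY; Pitman and Yor, 1997) prior on the mixing measure, the number $K_n$ of groups among $n$ observations is random. It is natural to ask whether its posterior recovers the number $t$ of components of a finite data-generating mixture.

With fixed hyperparameters it does not. Miller and Harrison (2014) proved this for DP and PY mixtures, Alamichel et al. (2022) treated Gibbs-type priors, and Yang et al. (2019) gave lower bounds on the posterior odds of an additional cluster. For smooth, everywhere positive kernels, Ascolani (2026) showed that $K_n$ has posterior order $\log n$ under a DP with a fixed and sufficiently large $\alpha$.

Hyperpriors can change the conclusion. Ascolani et al. (2023) obtained consistency for DP mixtures of location kernels with bounded support. They assume that the true components have disjoint supports, and that the prior on $\alpha$ is polynomial near zero and has sufficiently light tails. For the same kernels and $t=1$, Lawless et al. (2023) showed that a fixed discount $\sigma\in(0,1)$ destroys consistency. Their theorem does not say whether $K_n$ diverges, or how much probability remains on the truth. They left open the case $t>1$ and the case of a random $\sigma$, with $\alpha$ either fixed or random.

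We settle these questions for this class of kernels, assuming that the base density is bounded away from zero near the true locations. We approximate the posterior law of $K_n-t$ in total variation, with no condition on the hyperprior or on the separation of the components, and we deduce a necessary and sufficient condition for consistency. For the DP, the criterion replaces the conditions of Ascolani et al. (2023) on the hyperprior by a support condition, and shows that their separation hypothesis is necessary.

## 2. Preliminaries

Let $g$ be a density that is positive and Lipschitz on $[a,b]$ and zero elsewhere. The observations are i.i.d. with density

$$f^\star(x)=\sum_{j=1}^t p_j\,g(x-\theta_j^\star),\qquad p_j>0,\quad \theta_1^\star<\dots<\theta_t^\star. \tag{1}$$

They are analysed with the model

$$X_i\mid\theta_i\overset{\text{ind}}{\sim}g(\cdot-\theta_i),\quad \theta_i\mid G\overset{\text{iid}}{\sim}G,\quad G\mid\alpha,\sigma\sim\mathrm{PY}(\alpha,\sigma,Q_0),\quad(\alpha,\sigma)\sim\pi, \tag{2}$$

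and $K_n$ is the number of distinct values among $\theta_1,\dots,\theta_n$. The hyperprior $\pi$ is any probability measure on $\{0\le\sigma<1,\ \alpha>-\sigma\}$. Either parameter may be fixed, and $\sigma=0$ gives the DP. We put

$$\lambda=\alpha+t\sigma>0,\qquad \lambda_0=\text{the essential infimum of }\lambda\text{ under }\pi .$$

Let $S=\bigcup_j[\theta_j^\star+a,\theta_j^\star+b]$ be the support of the data. The mass that a component located at $\theta$ places outside $S$ is

$$h(\theta)=\int_{\mathbb R\setminus S}g(x-\theta)\,\mathrm dx,\qquad\text{and we set}\quad h_n=\max(h,n^{-1/2}). \tag{3}$$

As in Ascolani et al. (2023), the components are *completely separated* if $\theta^\star_{j+1}-\theta^\star_j>b-a$ for all $j$. This is automatic for $t=1$. Under our assumptions it is equivalent to $\omega=0$, where $\omega=Q_0(h=0)$.

Write $Q_0(\varphi)=\int\varphi\,\mathrm dQ_0$. Let $\|\varphi\|_\sigma=Q_0(\varphi^\sigma)^{1/\sigma}$ for $\sigma>0$, and $\|\varphi\|_0=\exp Q_0(\log\varphi)$. The negative binomial law $\mathrm{NB}(\kappa,\beta)$ gives mass $\kappa_{(s)}\beta^\kappa(1-\beta)^s/s!$ to $s=0,1,\dots$, where $\kappa_{(s)}$ is the ascending factorial. With $\beta_n=Q_0(h_n^\sigma)$, define

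$$\mathcal N_n^{\alpha,\sigma}=\begin{cases}\mathrm{NB}(\lambda/\sigma,\ \beta_n),&\sigma>0,\\ \mathrm{Poisson}\big(\lambda\,Q_0(\log(1/h_n))\big),&\sigma=0.\end{cases} \tag{4}$$

Finally, define the non-random probability measure

$$\pi_n(\mathrm d\alpha,\mathrm d\sigma)=\frac{1}{Z_n}\,w(\alpha,\sigma)\,\big(n\|h_n\|_\sigma\big)^{-\lambda}\,\mathbf 1\{\lambda\le2\lambda_0+1\}\,\pi(\mathrm d\alpha,\mathrm d\sigma), \tag{5}$$

where $Z_n$ is the normalizing constant and

$$w(\alpha,\sigma)=\frac{\Gamma(1+\alpha)}{\Gamma(1-\sigma)^t}\prod_{i=1}^{t-1}(\alpha+i\sigma)\prod_{j=1}^tp_j^{-1-\sigma}.$$

## 3. Theoretical results

The assumptions of Appendix A are in force throughout. They concern only $g$ and $Q_0$. Limits of posterior quantities are taken in probability under (1), as $n\to\infty$.

**Theorem 1** *For every mixture (1) and every hyperprior $\pi$, the following hold.*

*(i) The total variation distance between the posterior law of $(\alpha,\sigma,K_n-t)$ and*
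$$\pi(\mathrm d\alpha,\mathrm d\sigma\mid X_{1:n})\;\mathcal N_n^{\alpha,\sigma}(\mathrm ds)$$
*tends to zero.*

*(ii) If $\pi_n(B_n)\to0$ for a sequence of Borel sets $B_n$, then $\pi(B_n\mid X_{1:n})\to0$.*

*(iii) Suppose that the components are completely separated, or that $\sigma$ is bounded away from zero under $\pi$, or that $\lambda_0=0$. Then the total variation distance between $\pi(\cdot\mid X_{1:n})$ and $\pi_n$ tends to zero.*

**Theorem 2** *We have $p(K_n=t\mid X_{1:n})\to1$ if and only if $\lambda_0=0$ and the components are completely separated.*

If $t\geq2$, or if $\alpha\ge0$ under $\pi$, then $\lambda_0=0$ means that every neighbourhood of $(0,0)$ has positive prior probability. For a fixed discount, the limit is explicit.

**Corollary 3** *Fix $\sigma\in(0,1)$, give $\alpha$ any prior, and let $\alpha_0$ be the infimum of its support. Put $\beta=Q_0(h^\sigma)\in(0,1)$. For every mixture (1), the posterior law of $K_n-t$ converges in total variation to $\mathrm{NB}(t+\alpha_0/\sigma,\beta)$. In particular, if $\alpha_0=0$, then*

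$$p(K_n=t+s\mid X_{1:n})\to\binom{t+s-1}{s}\beta^t(1-\beta)^s,\qquad s=0,1,\dots$$

The priors of Lawless et al. (2023) have $\alpha_0=0$. Their conclusion $p(K_n=1\mid X_{1:n})\not\to1$ thus becomes $p(K_n=t\mid X_{1:n})\to\beta^t$ for every $t$. The posterior number of clusters stays bounded in probability, although the prior number grows like $n^\sigma$. Their restriction to $\alpha>0$ also matters: for $t=1$, a prior on $\alpha$ whose support reaches $-\sigma$ gives consistency.

The proofs are in Appendix B. We show that the posterior keeps exactly $t$ large atoms, and that the other atoms have total weight $O(n^{-1/2})$. An extra atom of weight $v/n$ at $\theta$ puts mass where no observation can fall, which multiplies the likelihood by about $e^{-vh(\theta)}$. Where $h=0$, the atom goes undetected until $v$ reaches order $\sqrt n$. This explains $h_n$. Tilting the law of the small atoms by $e^{-vh_n(\theta)}$ produces a mixed Poisson process, and (4) is the law of its number of occupied atoms.

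## 4. Four standard priors

Lawless et al. (2023) compare four prior specifications by simulation. Theorem 1 gives the limit for each of them. Let $J=\int_{\{h>0\}}\log(1/h)\,\mathrm dQ_0$, which is finite and positive.

**Corollary 4** *Let $\alpha$ be fixed and positive, or gamma distributed with shape $\nu$ and any rate. Independently, let $\sigma$ be fixed in $(0,1)$, or uniform on $(0,1)$. The posterior limit of $K_n-t$ is as follows, with $\beta=Q_0(h^\sigma)$.*

| Prior | Completely separated | Not completely separated |
|---|---|---|
| (a) $\alpha$ and $\sigma$ fixed | $\mathrm{NB}(t+\alpha/\sigma,\beta)$ | $\mathrm{NB}(t+\alpha/\sigma,\beta)$ |
| (b) $\alpha$ random, $\sigma$ fixed | $\mathrm{NB}(t,\beta)$ | $\mathrm{NB}(t,\beta)$ |
| (c) $\alpha$ fixed, $\sigma$ random | $\mathrm{Poisson}(\alpha J)$ | $K_n/\log n\to\alpha\omega/2$ |
| (d) $\alpha$ and $\sigma$ random | point mass at $0$ | $\mathcal L$ |

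*Here $\mathcal L$ is the law on $\{0,1,\dots\}$ given by*

$$\mathcal L(s)\propto\frac{\omega^s}{s!}\int_0^\infty\!\!\int_0^\infty x^{\nu-1}e^{-x-ty}\Big(\frac{1-e^{-y/2}}{y}\Big)^{s}\prod_{i=1}^{t+s-1}(x+iy)\,\mathrm dx\,\mathrm dy .$$

For example, take $t=1$, $g$ uniform on $[-\frac12,\frac12]$, and $Q_0$ uniform on $[\theta_1^\star-\frac12,\theta_1^\star+\frac12]$. Then $h(\theta)=|\theta-\theta_1^\star|$ on the support of $Q_0$, so $\beta=2^{-\sigma}/(1+\sigma)$ and $J=1+\log2$. In case (b) with $\sigma=1/2$, the posterior probability of one cluster tends to $\sqrt2/3\approx0.47$. In case (c) it tends to $(2e)^{-\alpha}$.

## 5. Discussion

The simulations of Lawless et al. (2023) pointed to consistency in case (c) and inconsistency in case (d). For the kernels of their theorem, case (c) is never consistent, and case (d) is consistent exactly under complete separation. Those simulations use Gaussian kernels, which neither their theorem nor ours covers.

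Our argument uses the jumps of $g$ at the ends of its support to locate the large atoms at rate $1/n$. Kernels that vanish continuously at the boundary, and multivariate kernels, would need a different localization step. We also give no rate of convergence in Theorem 1.

## References

L. Alamichel, D. Bystrova, J. Arbel, and G. Kon Kam King. Bayesian mixture models (in)consistency for the number of clusters. arXiv:2210.14201, 2022.

F. Ascolani. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109, 2026.

F. Ascolani, A. Lijoi, G. Rebaudo, and G. Zanella. Clustering consistency with Dirichlet process mixtures. *Biometrika*, 110(2):551–558, 2023.

D. M. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. *The Annals of Statistics*, 18(1):429–442, 1990.

K. Handa. The two-parameter Poisson–Dirichlet point process. *Bernoulli*, 15(4):1082–1116, 2009.

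C. Lawless, L. Alamichel, J. Arbel, and G. Kon Kam King. Clustering inconsistency for Pitman–Yor mixture models with a prior on the precision but fixed discount parameter. In *5th Symposium on Advances in Approximate Bayesian Inference*, 2023.

J. W. Miller and M. T. Harrison. Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15:3333–3370, 2014.

J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *The Annals of Probability*, 25(2):855–900, 1997.

J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society, Series B*, 73(5):689–710, 2011.

N. Tsilevich, A. Vershik, and M. Yor. An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *Journal of Functional Analysis*, 185(1):274–296, 2001.

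A. Vershik, M. Yor, and N. Tsilevich. Remarks on the Markov–Krein identity and quasi-invariance of the gamma process. *Journal of Mathematical Sciences*, 121(3):2303–2310, 2004.

C.-Y. Yang, E. Xia, N. Ho, and M. I. Jordan. Posterior distribution for the number of clusters in Dirichlet process mixture models. arXiv:1905.09959, 2019.

## Appendix A. Assumptions

**Assumption 1:** The density $g$ vanishes outside $[a,b]$. On $[a,b]$ it is strictly positive and Lipschitz.

**Assumption 2:** The base measure $Q_0$ has a bounded Lebesgue density $q_0$.

**Assumption 3:** The density $q_0$ is bounded away from zero in a neighbourhood of each $\theta_j^\star$.

The first two are the kernel and base measure assumptions of Lawless et al. (2023), with $g$ understood to be continuous on the closed interval. The third is an addition. It strengthens the requirement of Ascolani et al. (2023) that each $\theta_j^\star$ be interior to the support of $Q_0$. For continuous $q_0$ it says only that $q_0(\theta_j^\star)>0$.

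Inconsistency for $\lambda_0>0$ does not need Assumption 3, as the singleton argument of Miller and Harrison (2014) shows. Let $m(x)=\int g(x-\theta)Q_0(\mathrm d\theta)$. In a partition with $t$ blocks, moving an observation $i$ from a non-singleton block to a new block multiplies the posterior weight by at least $\lambda_0m(X_i)/(n\|g\|_\infty)$. Each resulting partition arises in at most $t(t+1)$ ways. Hence

$$p(K_n=t+1\mid X_{1:n})\ge\lambda_0\,\frac{\sum_im(X_i)-t\|g\|_\infty}{n\,t(t+1)\|g\|_\infty}\;p(K_n=t\mid X_{1:n}).$$

The fraction has a positive limit unless $m(X_1)=0$ almost surely, in which case the posterior is undefined.

## Appendix B. Proof of results

### B.1. Notation and basic identities

After an affine change of variables, $[a,b]=[0,1]$. Write

$$G^\star=\sum_jp_j\delta_{\theta_j^\star},\qquad f_G=\int g(\cdot-\theta)\,G(\mathrm d\theta),\qquad L_n(G)=\prod_{i=1}^n\frac{f_G(X_i)}{f^\star(X_i)}.$$

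The prior law of $(\alpha,\sigma,G)$ is $\Pi$, while $\mathbb P$ and $\mathbb E$ refer to the data. The total mass of a measure $\mu$ is $|\mu|$. Positive constants $c,C$ may change from line to line, but never depend on $n,\alpha,\sigma,G$ or the data. We take $n$ large throughout.

Let $d(\theta)=\min(1,\min_j|\theta-\theta_j^\star|)$. The function $h$ is continuous and equals $1$ outside $[\theta_1^\star-1,\theta_t^\star+1]$. It vanishes exactly when $[\theta,\theta+1]\subset S$. Thus each connected component $[\theta_i^\star,\theta_j^\star+1]$ of $S$ contributes the interval $[\theta_i^\star,\theta_j^\star]$ to $\{h=0\}$. By Assumptions 2 and 3, $\omega=0$ is therefore equivalent to complete separation. By Assumption 1, $h$ grows linearly on leaving each of these intervals. Consequently

$$h\le Cd,\qquad h\ge cd\ \text{ on }\{h>0\},\qquad 0<Q_0(h)<1,\qquad Q_0(\log(1/d))<\infty. \tag{6}$$

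In particular, $J<\infty$ and $\beta_n\ge Q_0(h)>0$.

**Truncation.** Put $k_0=\lambda_0+2t$, and fix $\bar\lambda\ge2\lambda_0+1$ with $(\bar\lambda-t)Q_0(h)>k_0$. The function $w$ is positive and bounded on $\{\lambda\le\bar\lambda\}$, since $\Gamma(1+\alpha)\le\Gamma(1-\sigma)$ when $\alpha\le0$. As $\sqrt n\le n\|h_n\|_\sigma\le n$, we have

$$Z_n\ge c_\delta\, n^{-\lambda_0-\delta}\quad\text{for every }\delta>0. \tag{7}$$

Raising the cutoff in (5) to $\bar\lambda$ adds $O(n^{-\lambda_0-1/2})$ to $Z_n$, so it changes $\pi_n$ by $o(1)$ in total variation. In this appendix, $\pi_n$ and $Z_n$ are defined with the cutoff $\bar\lambda$.

**Two facts about $\|\cdot\|_\sigma$.** Let $0<\varphi\le\psi$ almost everywhere, with $\psi$ bounded. Jensen's inequality under the law proportional to $\psi^\sigma\mathrm dQ_0$ gives

$$0\le\log\frac{\|\psi\|_\sigma}{\|\varphi\|_\sigma}\le\frac{Q_0(\psi^\sigma\log(\psi/\varphi))}{Q_0(\psi^\sigma)}. \tag{8}$$

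We also use the Markov–Krein identity (Cifarelli and Regazzini, 1990; Vershik et al., 2004). If $\alpha>0$ and $G\sim\mathrm{PY}(\alpha,\sigma,Q_0)$, then

$$E\big[G(\varphi)^{-\alpha}\big]=\|\varphi\|_\sigma^{-\alpha} \tag{9}$$

for $\varphi$ bounded away from $0$ and $\infty$. Monotone convergence extends it to bounded $\varphi$ that are positive almost everywhere.

Let $\Lambda$ be the image of $\Gamma(\lambda)^{-1}x^{\lambda-1}\mathrm dx\otimes\mathrm{PY}(\lambda,\sigma,Q_0)$ under $(x,G')\mapsto xG'$, for $x>0$. For $\sigma=0$, this is the measure studied by Tsilevich et al. (2001). By (9),

$$\int e^{-\mu(\varphi)}\Lambda(\mathrm d\mu)=\|\varphi\|_\sigma^{-\lambda}. \tag{10}$$

Hence $R_n^{\alpha,\sigma}(\mathrm d\mu)=\|h_n\|_\sigma^\lambda\, e^{-\mu(h_n)}\Lambda(\mathrm d\mu)$ is a probability measure. Put $R_n=\pi_n(\mathrm d\alpha,\mathrm d\sigma)R_n^{\alpha,\sigma}(\mathrm d\mu)$.

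**Selecting $t$ atoms.** Each ordered $t$-tuple of distinct atoms of $G$ gives a representation

$$G=G_{y,\mu}=(1-r)\sum_{j=1}^tu_j\delta_{z_j}+\frac\mu n,\qquad r=\frac{|\mu|}n,\quad y=(u,z),\quad\sum_ju_j=1 .$$

Write $\mathrm dy=\mathrm du_1\cdots\mathrm du_{t-1}\prod_jQ_0(\mathrm dz_j)$. Given $(\alpha,\sigma)$, the mean measure of the collection of all these pairs $(y,\mu)$ is

$$w(\alpha,\sigma)\,n^{-\lambda}\rho\;\mathrm dy\,\Lambda(\mathrm d\mu),\qquad\rho=\mathbf 1\{r<1\}(1-r)^{-1-t\sigma}\prod_j(p_j/u_j)^{1+\sigma}. \tag{11}$$

This is a form of the correlation formula of Handa (2009). To verify it, recall that the stick-breaking weights $x_j$, built from independent $\mathrm{Beta}(1-\sigma,\alpha+j\sigma)$ variables, are in size-biased order (Pitman and Yor, 1997). With $r_j=1-x_1-\dots-x_j$, the first $t$ of them have density

$$\frac{\Gamma(1+\alpha)\prod_{i=1}^{t-1}(\alpha+i\sigma)}{\Gamma(1-\sigma)^t\,\Gamma(\lambda)}\;r_t^{\lambda-1}\prod_{j=1}^t\frac{x_j^{-\sigma}}{r_{j-1}} .$$

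Their locations are i.i.d. from $Q_0$, and the normalized remainder is an independent $\mathrm{PY}(\lambda,\sigma,Q_0)$. Divide by the probability $\prod_jx_j/r_{j-1}$ of selecting a given tuple. Then substitute $x_j=(1-r)u_j$, with Jacobian $(1-r)^{t-1}$, and $r=|\mu|/n$. This gives (11).

Multiplying (11) by $\pi$ and by the likelihood ratio gives, on $\{\lambda\le\bar\lambda\}$, the measure

$$M_n=Z_n\,\rho\,e^{\Psi(y,\mu)}\,\mathrm dy\,\mathrm dR_n,\qquad\Psi(y,\mu)=\log L_n(G_{y,\mu})+\mu(h_n). \tag{12}$$

### B.2. The reference law

Draw $\mu$ from $R_n^{\alpha,\sigma}$. Mark each atom $v\delta_\theta$ independently with probability $1-e^{-v(1-h_n(\theta))}$, and let $N$ be the number of marked atoms. Call an atom *heavy* if $v>\tau=\sqrt n/\log n$, and *light* otherwise. Let $\mu_+$ and $\mu_-$ be the heavy and light parts of $\mu$, and let

$$\mathcal G_n=\big\{|\mu_-|\le\sqrt{n/\log n},\ \ \mu(h_n)\le\log n\big\}.$$

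Since $|\mu|\le\sqrt n\,\mu(h_n)$, on $\mathcal G_n$ there are at most $\log^2n$ heavy atoms. Each of them satisfies $h_n(\theta)\le\log^2n/\sqrt n$. They are therefore all marked, except with conditional probability at most $e^{-\tau/2}\log^2n$.

**Lemma 5** *The following hold under $R_n^{\alpha,\sigma}$, uniformly over $\lambda\le\bar\lambda$.*

*(a) $N\sim\mathcal N_n^{\alpha,\sigma}$ and $\mu(h_n)\sim\mathrm{Gamma}(\lambda,1)$, and the probability of $\mathcal G_n$ tends to one.*

*(b) If $\omega=0$, or if $\sigma$ is bounded away from zero, then $\mu_+=0$ with probability tending to one.*

*(c) The law of $(N,\mu_+)$ is within $o(1)$ in total variation of the product of its marginals.*

**Proof.** If $\sigma>0$, let $\xi$ be gamma distributed with shape $\lambda/\sigma$ and rate $\beta_n/\sigma$. If $\sigma=0$, let $\xi=\lambda$. In both cases $E\xi=\lambda/\beta_n\le C$. Given $\xi$, take a Poisson process of pairs $(v,\theta)$ with intensity

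$$\frac{\xi}{\Gamma(1-\sigma)}\,v^{-1-\sigma}e^{-vh_n(\theta)}\,\mathrm dv\,Q_0(\mathrm d\theta).$$

The conditional Laplace functional of $\sum v\delta_\theta$ at $\varphi$ is $\exp\{-\xi\,Q_0((h_n+\varphi)^\sigma-h_n^\sigma)/\sigma\}$, read as a limit when $\sigma=0$. Averaging over $\xi$ gives $(\|h_n\|_\sigma/\|h_n+\varphi\|_\sigma)^\lambda$. By (10), this random measure has law $R_n^{\alpha,\sigma}$. The representation is of the type used in Pitman and Yor (1997, Proposition 21).

(a) Taking $\varphi$ proportional to $h_n$ gives the law of $\mu(h_n)$. Given $\xi$, the marked atoms form a Poisson process with $e^{-vh_n}$ replaced by $e^{-vh_n}-e^{-v}$. Its total intensity is $\xi(1-\beta_n)/\sigma$, or $\xi Q_0(\log(1/h_n))$ if $\sigma=0$. This gives the law of $N$. Finally,
$$E|\mu_-|\le E\xi\;\tau^{1-\sigma}/\Gamma(2-\sigma)\le C\tau,$$
and Markov's inequality proves the claim about $\mathcal G_n$.

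(b) Put $\zeta=E\xi\;\tau^{-\sigma}/\Gamma(1-\sigma)\le C\tau^{-\sigma}$. Since $\int_x^\infty v^{-1}e^{-v}\mathrm dv\le\log(1+1/x)$, the mean number $m_+$ of heavy atoms satisfies

$$m_+\le\zeta\,Q_0\big(\log(1+1/(\tau h_n))\big)\le\zeta\log(1+\log n).$$

If $\omega=0$, the first bound tends to zero by dominated convergence, because $J<\infty$. If $\sigma$ is bounded away from zero, the second bound tends to zero.

(c) By (b), we may assume $\omega>0$. Then

$$EN\ge\zeta\omega\int_1^\tau\frac{e^{-v/\sqrt n}-e^{-v}}v\,\mathrm dv\ge c\zeta\log n,\qquad\operatorname{Var}N=\frac{EN}{\beta_n}\le C\,EN .$$

Given $N$, the marked atoms are i.i.d. from a law that does not depend on $\xi$, and each is heavy with probability at most $m_+/EN$. The conditional laws of the set of marked heavy atoms given $N=s$ and given $N=s'$ are thus within $|s-s'|\,m_+/EN$ of each other. Average over two independent copies of $N$. The joint law of $N$ and the marked heavy atoms is then within

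$$\frac{m_+}{EN}\sqrt{2\operatorname{Var}N}\le C\,\frac{\log(1+\log n)}{\sqrt{\log n}}$$

of the product of its marginals. All heavy atoms are marked with probability tending to one, so (c) follows. ■

### B.3. The likelihood near the truth

Let $b_n=n^{-t-(t-1)/2}$. For $H\ge1$, put

$$Y_H=\Big\{y:\ \max_j|u_j-p_j|\le H/\sqrt n,\ \ \max_j|z_j-\theta_j^\star|\le H/n\Big\}.$$

Its $\mathrm dy$-measure is $O(b_n)$. Let $Y_H^+$ be the subset on which $\bigcup_j[z_j,z_j+1]$ contains every observation.

**Lemma 6** *Fix $H\geq1$ and $\epsilon>0$. There are a constant $C$ and events of $\mathbb P$-probability at least $1-\epsilon$ on which the following hold, uniformly over $|\mu|\le2H\sqrt n$.*

*(a) The set $Y_H^+$ has measure at least $b_n/C$. We have $|\Psi|\le C$ on $Y_H^+$, and $e^\Psi\le C/\sqrt n$ on $Y_H\setminus Y_H^+$.*

*(b) If $y\in Y_H^+$ and $0\le\mu'\le\mu$, then $|\Psi(y,\mu)-\Psi(y,\mu')|\le C|\mu-\mu'|/\sqrt n$.*

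*(c) If $y\in Y_H^+$ and $\mu\in\mathcal G_n$, the law of $K_n-t$ given $G_{y,\mu}$ and $X_{1:n}$ is within $o(1)$ in total variation of the law of $N$ given $\mu$.*

**Proof.** Call an observation *exceptional* if it is within $H/n$ of one of the endpoints $\theta_j^\star,\theta_j^\star+1$. For $C$ large, the following hold together with probability at least $1-\epsilon$: there are at most $C$ exceptional observations, none is within $1/(Cn)$ of an endpoint, and

$$\sup_\theta\Big|\sum_i\frac{g(X_i-\theta)}{f^\star(X_i)}-n(1-h(\theta))\Big|\le C\sqrt n. \tag{13}$$

The first two claims follow from Markov's inequality. For (13), the functions $\mathbf 1_S\,g(\cdot-\theta)/f^\star$ have mean $1-h(\theta)$ and uniformly bounded variation. Integration by parts reduces (13) to the Dvoretzky–Kiefer–Wolfowitz inequality.

(a) The set $Y_H^+$ contains every $y\in Y_H$ with $\max_j|z_j-\theta_j^\star|\le1/(Cn)$. Assumption 3 gives the lower bound on its measure.

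Let $G=G_{y,\mu}$ with $y\in Y_H$, and obtain $\bar G$ by moving each $z_j$ to $\theta_j^\star$. The signed measure $\bar G-G^\star$ has total variation $O(n^{-1/2})$. Thus $e_i=f_{\bar G}(X_i)/f^\star(X_i)-1$ is $O(n^{-1/2})$, and integrating (13) against $\bar G-G^\star$ gives
$$\sum_ie_i=-\mu(h)+O(1)=-\mu(h_n)+O(1).$$
For a non-exceptional observation, the Lipschitz property gives $f_G(X_i)/f^\star(X_i)=1+e_i+O(1/n)$. The product of these ratios is therefore $\exp\{-\mu(h_n)+O(1)\}$.

The ratios at exceptional observations are at most $C$. If $y\in Y_H^+$, they are also at least $c$. If $y\notin Y_H^+$, an uncovered observation is exceptional, and its ratio is at most $Cr\le C/\sqrt n$. This proves (a). The same estimates, together with (13), show that for $y\in Y_H^+$,

$$\min_if_G(X_i)\ge c,\qquad\sup_\theta\Big|\sum_i\frac{g(X_i-\theta)}{f_G(X_i)}-n(1-h_n(\theta))\Big|\le C\sqrt n. \tag{14}$$

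(b) Put $\Delta=\mu-\mu'$. Along the segment from $\mu'$ to $\mu$, the derivative of $G$ is $(\Delta-|\Delta|\sum_ju_j\delta_{z_j})/n$. By (6), $h_n(z_j)=n^{-1/2}$. Hence (14) shows that the derivative of $\log L_n$ is $-\Delta(h_n)+O(|\Delta|/\sqrt n)$. Integration gives (b).

(c) Given $G$ and the data, observations are allocated independently. Observation $i$ goes to the atom $\theta$ with probability $G(\{\theta\})g(X_i-\theta)/f_G(X_i)$. By (14), that atom has expected count

$$nG(\{\theta\})\big(1-h_n(\theta)+O(n^{-1/2})\big).$$

This is at least $\tau/2$ for the $t$ selected atoms and for the heavy atoms. They are all occupied, except with probability at most $(t+\log^2n)e^{-\tau/2}$.

Each observation goes to some light atom with probability at most $C|\mu_-|/n$. Le Cam's Poisson coupling replaces the counts at the light atoms by independent Poisson variables with the same means, with total variation error at most $C|\mu_-|^2/n$. Changing these means to $v(1-h_n(\theta))$ costs at most $C|\mu_-|/\sqrt n$. Both errors tend to zero on $\mathcal G_n$. The resulting occupancy indicators have exactly the law of the marks of the light atoms. ■

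Let $\mathcal C_H=\{\lambda\le\bar\lambda,\ y\in Y_H,\ |\mu|\le H\sqrt n\}$. For large $n$, a measure $G$ has at most one representation in $\mathcal C_H$, since the selected atoms must be its $t$ largest, ordered by location. We may thus view $\mathcal C_H$ as a set of triples $(\alpha,\sigma,G)$, on which $M_n=L_n\,\mathrm d\Pi$.

If $H\ge2\bar\lambda$, Lemma 5(a) and Markov's inequality give $R_n(|\mu|\le H\sqrt n)\ge1/2$. Lemma 6(a) and (7) then yield

$$\frac{b_nZ_n}{\int L_n\,\mathrm d\Pi}=O_{\mathbb P}(1),\qquad b_nZ_n\ge n^{-k_0}. \tag{15}$$

### B.4. Localization

As in Rousseau and Mengersen (2011) and Ascolani (2026), we compare a lower bound on the evidence, here (15), with an upper bound on the remaining mass. We need the two to match up to constants. This is achieved with linear statistics obtained by inverting convolution with $g$.

Let $I=[\theta_1^\star-2,\theta_t^\star+2]$. Fix disjoint closed intervals $V_j$, centred at $\theta_j^\star$ and of positive length, on which $d(\theta)=|\theta-\theta_j^\star|$. Fix Lipschitz functions $\chi_j$ with values in $[0,1]$, equal to $1$ on $V_j$, and equal to $0$ on the other $V_i$ and outside $I$.

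**Lemma 7** *For every $\epsilon>0$, there are events $E_n$ with $\mathbb P(E_n)\ge1-\epsilon$, and constants $C$ and $c_1\in(0,1]$, such that every probability measure $G$ satisfies*

$$\mathbb E[L_n(G)\mathbf 1_{E_n}]\le C\exp\Big\{-c_1nG(h)-\sqrt n\,G(d)-G\big((nd)^{1/4}\big)-\sqrt n\sum_j|G(\chi_j)-p_j|\Big\}.$$

**Proof.** Let $\varphi$ be a Lipschitz function vanishing outside $I$, with $\|\varphi'\|_{L^\infty}\le Cn$ and $\|\varphi'\|_{L^2}^2\le Cn$. For $\psi$ vanishing outside $I$, consider the equation

$$g(0)\psi(\theta)=-\frac{\varphi'(\theta)}n+g(1)\psi(\theta+1)-\int_0^1\psi(\theta+x)g'(x)\,\mathrm dx,\qquad\theta\in I .$$

Use the norms $\|e^{\ell\theta}\psi(\theta)\|_{L^p(I)}$, with $p\in\{2,\infty\}$. The last two terms define an operator of norm at most $g(1)e^{-\ell}+\|g'\|_{L^\infty}/\ell$. This is below $g(0)/2$ for a large fixed $\ell$. The Neumann series gives a solution with $\|\psi\|_{L^\infty}\le C$ and $\|\psi\|_{L^2}^2\le C/n$.

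The equation says that $\int\psi(x)g(x-\theta)\,\mathrm dx$ and $\varphi(\theta)/n$ have the same derivative almost everywhere on $I$. Both are Lipschitz and vanish at the right end of $I$, so they agree on $I$. Hence $T=\sum_i\psi(X_i)$ has mean $G^\star(\varphi)$ and bounded variance. Since $c\le e^{-\psi}\le1-\psi+C\psi^2$,

$$\int_Se^{-\psi(x)}g(x-\theta)\,\mathrm dx\le1-ch(\theta)-\frac{\varphi(\theta)}n+\frac Cn,\qquad\theta\in I .$$

Taking $c\le1$, this also holds outside $I$, where the left side and $\varphi$ vanish. Integrate against $G$ and take the $n$th power to obtain $\mathbb E[L_n(G)e^{-T}]\le C\exp\{-cnG(h)-G(\varphi)\}$. By Chebyshev's inequality, the event $E=\{T\le G^\star(\varphi)+C'\}$ has probability at least $1-2^{-t}\epsilon$ for $C'$ large. It satisfies

$$\mathbb E[L_n(G)\mathbf 1_E]\le C\exp\{-cnG(h)-G(\varphi)+G^\star(\varphi)\}.$$

Fix a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[\theta_1^\star-1,\theta_t^\star+1]$ and to $0$ outside $I$. Apply the last bound to the $2^t$ functions

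$$\varphi=\chi\cdot\big\{\sqrt n\,d+(1+nd)^{1/4}-1\big\}+\sqrt n\sum_j\pm\chi_j .$$

They satisfy the derivative bounds because $n^2\int_I(1+nd)^{-3/2}\mathrm d\theta\le Cn$. Let $E_n$ be the intersection of the corresponding events. For a given $G$, choose the signs to be those of $G(\chi_j)-p_j$. Where $\chi\ne1$, we have $h=1$, and the expression in braces is at most $2\sqrt n\le cn/2$. We may therefore remove $\chi$ at the cost of halving $c$. ■

**Lemma 8** *For every $\epsilon>0$ and all sufficiently large $H$,*
$$\limsup_n\ \mathbb P\big\{p(\mathcal C_H^c\mid X_{1:n})>\epsilon\big\}\le\epsilon .$$

**Proof.** By (15) and Markov's inequality, it suffices to prove, for any events $E_n$ given by Lemma 7, that

$$\lim_{H\to\infty}\limsup_n\frac1{b_nZ_n}\int_{\mathcal C_H^c}\mathbb E[L_n(G)\mathbf 1_{E_n}]\,\mathrm d\Pi=0. \tag{16}$$

Contributions of order $o(n^{-k_0})$ to the integral can be discarded. The constants below do not depend on $H$ or $H_1$.

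*Step 1: large $\lambda$.* If $\lambda>\bar\lambda$, then $\alpha>A:=\bar\lambda-t>0$, and
$$\mathbb EL_n(G)=(1-G(h))^n\le(1+nG(h)/\alpha)^{-\alpha}.$$
By (9), the mean of the right side given $(\alpha,\sigma)$ is

$$\|1+nh/\alpha\|_\sigma^{-\alpha}\le e^{-Q_0(\alpha\log(1+nh/\alpha))}\le e^{-Q_0(A\log(1+nh/A))}\le(1+n/A)^{-AQ_0(h)} .$$

We used, in turn, Jensen's inequality, monotonicity in $\alpha$, and concavity of the logarithm. The bound is $o(n^{-k_0})$ by the choice of $\bar\lambda$.

*Step 2: each $V_j$ contains a large atom.* By Lemma 7, we can discard all $G$ with
$$G(d)+\sum_j|G(\chi_j)-p_j|>n^{-1/2}\log^2n.$$
Let $U_j=\{\theta:|\theta-\theta_j^\star|\le n^{-1/4}\}$ and $p_*=\min_jp_j$. Every remaining $G$ satisfies
$$G(U_j)\ge G(\chi_j)-n^{1/4}G(d)\ge p_*/2.$$

Fix an integer $k>4k_0$ and put $\eta=p_*/(4k)$. Suppose that all atoms of such a $G$ in $U_j$ weigh less than $\eta$. Then $k$ draws from $G$ are distinct and lie in $U_j$ with probability at least $(p_*/4)^k$. Under the prior, this event has probability at most $Q_0(U_j)^k\le Cn^{-k/4}$. These $G$ therefore have prior mass $o(n^{-k_0})$. Since $\mathbb EL_n(G)\le1$, they can be discarded too.

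*Step 3: the remaining measures.* Every remaining $G$ has a representation with $z_j\in V_j$ and $(1-r)u_j\ge\eta$ for all $j$. We bound the integral in (16) by summing over all such representations, using (11). On them, $\rho\le C$.

For $0\le x\le1$, put $\varphi_x=c_1(d+x)h_n$. Since $c_1h+d/\sqrt n\ge\varphi_0$, Lemma 7 bounds the integrand by

$$Ce^{-\mu(\varphi_0)}\exp\Big\{-\eta\sum_j(n|z_j-\theta_j^\star|)^{1/4}-\sqrt n\sum_j\Big|(1-r)u_j+\frac{\mu(\chi_j)}n-p_j\Big|\Big\}.$$

For fixed $\mu$, the last factor has $\mathrm dy$-integral at most $Cb_n$, because $q_0$ is bounded and $1-r\ge\eta$.

Let $1\le H_1\le H$. If $|\mu|\le H_1\sqrt n$, the $j$th absolute value in the second sum is at least $|u_j-p_j|-H_1/\sqrt n$. The integral of the last factor over $y\notin Y_H$ is then at most $Cb_n\exp(tH_1-\eta H^{1/4}/2)$.

It remains to integrate over $\mu$. Put $\gamma(x)=Q_0(\log(1+x/d))$. By (6), $\gamma(1)<\infty$ and $\gamma(x)\to0$ as $x\to0$. We have $\varphi_x\le2$ and $Q_0(\varphi_x^\sigma)\ge Q_0(c_1dh)>0$. Thus (8) gives
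$$\log\big(\|\varphi_x\|_\sigma/\|\varphi_0\|_\sigma\big)\le C\gamma(x).$$
As $\varphi_1\ge c_1h_n$, (10) yields

$$\int e^{-\mu(\varphi_0)}\Lambda(\mathrm d\mu)=\|\varphi_0\|_\sigma^{-\lambda}\le C\|h_n\|_\sigma^{-\lambda}.$$

If $|\mu|>H_1\sqrt n$, then $\mu(h_n)>H_1$, so $1\le C(1-e^{-c_1\mu(h_n)/H_1})$. Therefore

$$\int_{|\mu|>H_1\sqrt n}e^{-\mu(\varphi_0)}\Lambda(\mathrm d\mu)\le C\big(\|\varphi_0\|_\sigma^{-\lambda}-\|\varphi_{1/H_1}\|_\sigma^{-\lambda}\big)\le C\gamma(1/H_1)\,\|h_n\|_\sigma^{-\lambda}.$$

Now integrate against $w\,n^{-\lambda}\,\mathrm d\pi$ over $\{\lambda\le\bar\lambda\}$. The upper limit in (16) is at most
$$C\gamma(1/H_1)+C\exp(tH_1-\eta H^{1/4}/2).$$
Let $H\to\infty$ and then $H_1\to\infty$. ■

### B.5. Proofs of the main statements

**Proof of Theorem 1.** Fix $\epsilon>0$ and take $H\ge2\bar\lambda$ as in Lemma 8. We work on the event of Lemma 6, intersected with $\{p(\mathcal C_H^c\mid X_{1:n})\le\epsilon\}$. Its probability is at least $1-2\epsilon-o(1)$, and the error terms below are uniform on it. Let

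$$\mathcal C'=\{\lambda\le\bar\lambda,\ y\in Y_H^+,\ |\mu_+|\le H\sqrt n,\ \mu\in\mathcal G_n\}\subset\mathcal C_{2H}.$$

Lemmas 5(a) and 6(a) give $M_n(\mathcal C_H\setminus\mathcal C')=o(b_nZ_n)$ and $M_n(\mathcal C_H)\ge cb_nZ_n$. Thus $\mathcal C'$ has posterior probability at least $1-\epsilon-o(1)$.

On $\mathcal C'$ we have $\rho=1+o(1)$, and Lemma 6(b) gives $\Psi(y,\mu)=\Psi(y,\mu_+)+o(1)$. Define

$$\Phi(\mu_+)=\mathbf 1\{|\mu_+|\le H\sqrt n\}\ b_n^{-1}\int_{Y_H^+}e^{\Psi(y,\mu_+)}\,\mathrm dy .$$

Then $\Phi\le C$ and $\int\Phi\,\mathrm dR_n\ge c$. Let $\tilde R_n$ be the probability measure proportional to $\Phi\,\mathrm dR_n$, with atoms marked as before. Its $(\alpha,\sigma)$-marginal $\tilde\pi_n$ satisfies $\tilde\pi_n\le C\pi_n$.

By (12) and Lemmas 5(a) and 6(c), the posterior law of $(\alpha,\sigma,K_n-t)$ given $\mathcal C'$ is within $o(1)$ of the law of $(\alpha,\sigma,N)$ under $\tilde R_n$. The density $\mathrm d\tilde R_n/\mathrm dR_n$ is bounded and depends only on $\mu_+$. By Lemma 5(a) and (c), the latter law is therefore within $o(1)$ of $\tilde\pi_n(\mathrm d\alpha,\mathrm d\sigma)\mathcal N_n^{\alpha,\sigma}(\mathrm ds)$.

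The full posterior law is thus within $\epsilon+o(1)$ of this measure. Taking marginals, $\pi(\cdot\mid X_{1:n})$ is within $\epsilon+o(1)$ of $\tilde\pi_n$. Since $\epsilon$ is arbitrary and $\tilde\pi_n\le C\pi_n$, (i) and (ii) follow.

For (iii), we claim that $|\mu_+|/\sqrt n\to0$ in $R_n$-probability. In the first two cases this is Lemma 5(b). If $\lambda_0=0$, then (7) gives $\pi_n(\lambda>\delta)\le Cn^{-\delta/2}/Z_n\to0$ for every $\delta>0$. The claim then follows from $|\mu|/\sqrt n\le\mu(h_n)\sim\mathrm{Gamma}(\lambda,1)$.

By Lemma 6(b), the bounded ratio $\Phi(\mu_+)/\Phi(0)$ now tends to one in $R_n$-probability. Hence $\tilde\pi_n$ is within $o(1)$ of $\pi_n$, which proves (iii). ■

**Proof of Theorem 2.** Since $\mathcal N_n^{\alpha,\sigma}(\{0\})=\|h_n\|_\sigma^\lambda$, Theorem 1(i) gives

$$p(K_n=t\mid X_{1:n})=\int\|h_n\|_\sigma^\lambda\ \pi(\mathrm d\alpha,\mathrm d\sigma\mid X_{1:n})+o_{\mathbb P}(1). \tag{17}$$

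If $\lambda_0>0$, the integrand is at most $Q_0(h_n)^{\lambda_0}\to Q_0(h)^{\lambda_0}<1$, so consistency fails.

Now let $\lambda_0=0$. By Theorem 1(iii), we may replace the posterior in (17) by $\pi_n$, under which $\lambda\to0$ in probability. If $\omega=0$, the integrand is at least $e^{-J\lambda}$, and consistency follows.

Finally, let $\omega>0$, and suppose that consistency holds. Here $t\ge2$, so $\sigma<\lambda$. The map $x\mapsto(1-n^{-x/2})/x$ is decreasing, so

$$-\log\|h_n\|_\sigma^\lambda\ge\frac\lambda\sigma(1-\beta_n)\ge\omega\lambda\,\frac{1-n^{-\sigma/2}}\sigma\ge\omega(1-n^{-\lambda/2}),$$

with limits taken at $\sigma=0$. Thus both $\|h_n\|_\sigma^\lambda$ and $n^{-\lambda}$ tend to one in $\pi_n$-probability. Put $W(x)=\int_{\lambda\le\bar\lambda}w\,x^{-\lambda}\,\mathrm d\pi$. Then

$$\frac{W(n^2)}{W(n)}=\frac{\int n^{-\lambda}\|h_n\|_\sigma^\lambda\,\mathrm d\pi_n}{\int\|h_n\|_\sigma^\lambda\,\mathrm d\pi_n}\to1,$$

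which implies $W(2^{2^k})\ge c(3/4)^k$ for all $k$. However, for $t\geq2$ the function $w$ contains the factor $\alpha+\sigma\le\lambda$. So $w\le C\lambda$, and $W(x)\le C/\log x$. This gives $W(2^{2^k})\le C2^{-k}$, a contradiction. ■

**Proof of Corollary 3.** We have $\beta_n\to\beta\in(0,1)$, so $\|h_n\|_\sigma$ is bounded away from zero. Up to factors bounded above and below, $\pi_n$ then has density proportional to $w\,n^{-\lambda}$ with respect to $\pi$. By (7), $\lambda\to\lambda_0=\alpha_0+t\sigma$ in $\pi_n$-probability. The result follows from Theorem 1 and the continuity of $\mathrm{NB}(\kappa,\beta)$ in total variation, where $\mathrm{NB}(0,\beta)$ is the point mass at zero. ■

## Appendix C. Details on the four priors

**Proof of Corollary 4.** Rows (a) and (b) are instances of Corollary 3. The separated case of row (d) follows from Theorem 2.

*Row (c), $\omega=0$.* Here $e^{-J}\le\|h_n\|_\sigma\le1$. As in Corollary 3, $\lambda\to\alpha$ under $\pi_n$, so $\sigma\to0$. The functions $(1-h_n^\sigma)/\sigma$ are dominated by $\log(1/h)$. Hence $(1-\beta_n)/\sigma\to J$ as $n\to\infty$ and $\sigma\to0$, and $\mathrm{NB}(\lambda/\sigma,\beta_n)$ tends to $\mathrm{Poisson}(\alpha J)$.

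*Row (c), $\omega>0$.* Let $\bar h_n$ equal $n^{-1/2}$ on $\{h=0\}$ and $1$ elsewhere. By (8), $1\le\|\bar h_n\|_\sigma/\|h_n\|_\sigma\le e^{J/(1-\omega)}$. Moreover,

$$\|\bar h_n\|_\sigma=n^{-F(\sigma\log n)},\qquad F(y)=-y^{-1}\log(1-\omega+\omega e^{-y/2}).$$

The function $F$ takes values in $(0,1/2)$. It is strictly decreasing, by strict monotonicity of power means.

Fix $\delta>0$. The range $\sigma\log n>\delta$ contributes at most $Cn^{-\alpha(1-F(\delta))}$ to $Z_n$. The range $\sigma\log n\le\delta/2$ contributes at least $cn^{-\alpha(1-F(\delta/2))}/\log n$. Thus $\sigma\log n\to0$ under $\pi_n$, and also under the posterior by Theorem 1(ii). In that regime $\beta_n\to1$, and

$$\frac{1-\beta_n}\sigma=\omega\,\frac{1-n^{-\sigma/2}}\sigma+O(1)\sim\frac\omega2\log n .$$

The mean and variance of $\mathcal N_n^{\alpha,\sigma}$ are then both equivalent to $(\alpha\omega/2)\log n$. Chebyshev's inequality and Theorem 1(i) give the claim.

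*Row (d), $\omega>0$.* Since $\lambda_0=0$, Theorem 1 lets us work under $\pi_n(\mathrm d\alpha,\mathrm d\sigma)\mathcal N_n^{\alpha,\sigma}(\mathrm ds)$. Put $x=\alpha\log n$ and $y=\sigma\log n$. The joint density of $(x,y,s)$ is proportional to

$$x^{\nu-1}e^{-x-ty}\prod_{i=1}^{t-1}(x+iy)\ \frac{(t+x/y)_{(s)}}{s!}\,(1-\beta_n)^s,$$

multiplied by a bounded function of $(x,y)$ that tends pointwise to one. For fixed $(x,y)$, we have $1-\beta_n\to\omega(1-e^{-y/2})<1$. The display therefore converges for each $s$, and also after summation over $s$.

The sum over $s$ equals $x^{\nu-1}\prod_{i<t}(x+iy)\,(n\|h_n\|_\sigma)^{-\lambda}$. It is bounded by the integrable function $x^{\nu-1}(x+ty)^{t-1}e^{-(x+ty)/2}$. Dominated convergence and Scheffé's lemma show that the law of $s$ converges to $\mathcal L$ in total variation. ■
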